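# On the conditioning of Gaussian-output HMMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decoupling approach to learning an HMM fits a mixture to the outputs and then inverts an effective observation matrix. Two similar states make this matrix ill-conditioned. We ask whether it can be ill-conditioned when the outputs are Gaussian and every two of them are a constant distance apart in total variation. For scalar outputs, we bound its smallest singular value below by an inverse polynomial in the number $n$ of states, with no restriction on the means or variances. The whole HMM can then be learned from polynomially many observations. In the plane this fails at every constant separation: learning the transitions can require $\exp(c\log^{3/2}n)$ observations, even when the outputs are known.

## 1 Introduction

A hidden Markov model (HMM) with parametric outputs can be learned in two stages. Kontorovich, Nadler and Weiss [4] first fit a mixture to the stationary output distribution. They then recover the transition matrix from consecutive pairs by a quadratic program. The second stage inverts an $n\times n$ *effective observation matrix* $F$, and their sample bound depends on its smallest singular value $\sigma_1(F)$. They note that $\sigma_1(F)$ is small when two states have similar outputs.

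We study the converse. Suppose the outputs are Gaussian and every two are at least $\delta$ apart in total variation. Must $\sigma_1(F)$ be at least inverse polynomial in $n$? The difficulty is that separated Gaussians can be nested across arbitrarily many scales, and many narrow ones can together imitate a wide one.

**Main results.** The answer is yes in dimension one and no in every higher dimension.

(i) On the line, $\sigma_1(F)\ge a_0n^{-(2/\delta)^{O(1)}}$, where $a_0$ is the smallest stationary probability. The stationary mixture also determines its components with polynomial stability (Theorem 1). Hence decoupling learns a scalar Gaussian HMM from polynomially many observations at any constant separation (Theorem 2). The exponent of $n$ must grow as a power of $1/\delta$ (Theorem 3a).

(ii) In the plane, for every $\delta<1$, $\sigma_1(F)$ can be as small as $\exp(-c\log^{3/2}n)$ with uniform weights (Theorem 3b). No estimator avoids the resulting cost (Theorem 4).

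**Related work.** The general bounds of Moitra and Valiant [5] for Gaussian mixtures are exponential in $n$, and their lower bound uses vanishing separation. Regev and Vijayaraghavan [9] give polynomial bounds in fixed dimension when the means are a large multiple of the standard deviations apart, which excludes nested components. Their lower bounds at constant separation use growing dimension.

The closest work is that of Qiao et al. [8]. They allow any constant separation in fixed dimension, for identical spherical components, and list general Gaussians as open even on the line. Theorem 1 resolves the statistical side of that case at constant separation. Eigenvalue bounds for Gaussian kernel matrices [2, 6] also concern equal covariances. The recent papers [1, 7] study how rates degrade as components approach each other. Our concern is the dependence on their number.

The proofs use several classical devices: Turán's method of annihilating terms of an exponential sum, Ehrenpreis cutoffs, descent to the lighter child of a tree, Maurey's sampling argument and Matérn thinning. The planar construction draws on the $L^2$ estimates for tubes familiar from Córdoba's Kakeya argument and Candès's ridgelets.

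**Paper outline.** Section 2 sets up the problem, Section 3 describes the estimator and Section 4 states the results. The proofs are in the Appendix.

## 2 Problem Setup

**Notation.** For densities, $\mathrm{TV}(f,f')=\frac12\|f-f'\|_1$. A family is *$\delta$-separated* if its members are pairwise at TV distance at least $\delta$. The letters $C,c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

**Hidden Markov Model.** The hidden chain has $n\ge2$ states, a column-stochastic transition matrix $A$ and a stationary distribution $\pi$. State $j$ emits from a Gaussian density $f_j$ on $\mathbb R^d$. We observe $Y_0,\dots,Y_{T-1}$.

**The Conditioning Problem.** Let $f=\sum_j\pi_jf_j$. The effective observation matrix of [4] is
$$F_{kj}=\int\frac{\pi_kf_k}{f}\,f_j .$$
We study it through the quantity
$$\lambda=\min_{\max_j|c_j|=1}\Big\|\sum_jc_jf_j\Big\|_1 .$$
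If $\min_j\pi_j\ge a_0$, then (Appendix A.1)
$$a_0\lambda^2/n\le\sigma_1(F)\le\lambda/a_0 .\tag{1}$$

## 3 Learning Gaussian-Output HMMs

**Assumptions.**

(1a) $\min_j\pi_j\ge a_0>0$.

(1b) $\|A^tP_0-\pi\|_1\le2G\psi^t$ for every initial distribution $P_0$ and all $t$, where $\psi<1$. We put $g=1+2G/(1-\psi)$.

(1c) The outputs are $\delta$-separated.

The first two are as in [4]. The third quantifies their assumption that the outputs are distinct.

**Learning the output parameters.** Let $d=1$. Among mixtures of $n$ Gaussians satisfying (1c), choose $\hat f=\sum_j\hat\pi_j\hat f_j$ minimizing, to within $1/T$, the Kolmogorov distance to the empirical distribution of the first half of the data.

**Learning the transition matrix.** Let $\hat q_k=\hat\pi_k\hat f_k/\hat f$ and $\hat F_{kj}=\int\hat q_k\hat f_j$. Let $\hat\eta$ be the average of $\hat q(Y_{t+1})\hat q(Y_t)^{\top}$ over the second half. Following [4], let $\hat A$ minimize
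$$\|\hat\eta-\hat FA'\operatorname{diag}(\hat\pi)\hat F^{\top}\|_F\tag{2}$$
over column-stochastic matrices $A'$.

## 4 Error analysis

**Scalar outputs.** Our main result involves no bound on the means, the variances or their ratios.

**Theorem 1.** *Let $0<\delta<1$ and $\kappa=(2/\delta)^C$, for a sufficiently large absolute $C$.*

*(a) Every $\delta$-separated family of $n$ Gaussians on $\mathbb R$ has $\lambda\ge n^{-\kappa}$. Hence $\sigma_1(F)\ge a_0n^{-2\kappa-1}$ under (1a).*

*(b) Let $f=\sum\pi_jf_j$ and $\hat f=\sum\hat\pi_j\hat f_j$ be mixtures of two such families. If $\epsilon:=n^\kappa\|f-\hat f\|_1<\min_j\pi_j$, then after relabeling,*
$$|\pi_j-\hat\pi_j|+\pi_j\,\mathrm{TV}(f_j,\hat f_j)\le\epsilon\qquad\text{for all }j.$$

**Theorem 2.** *Let $d=1$, assume (1a)–(1c), and let $0<\epsilon<1$. If*
$$T\ge g\,\big(n^\kappa/(a_0\epsilon)\big)^C,$$
*then with probability at least $0.9$, after relabeling, $\max_j\mathrm{TV}(f_j,\hat f_j)\le\epsilon$ and $\|\hat A-A\|_F\le\epsilon$.*

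**Lower bounds.** Both the polynomial loss and the restriction to $d=1$ are necessary.

**Theorem 3.** *(a) For $\delta\le c$ and $n\ge\delta^{-C}$, some $\delta$-separated family of $n$ Gaussians on $\mathbb R$ has $\lambda\le n^{-c/\delta^2}$.*

*(b) For every $\delta<1$ there is $c_\delta>0$ such that, for all $d\ge2$ and all sufficiently large $n$, some $\delta$-separated family of $n$ Gaussians on $\mathbb R^d$ has $\lambda\le\exp(-c_\delta\log^{3/2}n)$.*

**Theorem 4.** *Fix outputs with $\lambda\le1/2$, known to the learner. Suppose an estimator achieves $\|\hat A-A\|_F<1/8$ with probability at least $2/3$ for every stationary chain satisfying (1a) and (1b) with $a_0=1/(2n)$, $G=1$ and $\psi=1/2$. Then $T\ge1/(3\lambda)$.*

**Remarks.** Theorem 2 bounds the sample size. We do not claim that its first stage runs in polynomial time. We also do not determine the best power of $1/\delta$ on the line, or whether the exponent $3/2$ in the plane is optimal.

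## References

[1] Separation-dependent minimax rates for finite location-scale Gaussian mixtures. arXiv:2612.46005.

[2] É. Gassiat and Z. Naulet. Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129.

[3] A. T. Kalai, A. Moitra and G. Valiant. Efficiently learning mixtures of two Gaussians. *STOC*, 2010.

[4] A. Kontorovich, B. Nadler and R. Weiss. On learning parametric-output HMMs. arXiv:1302.6009.

[5] A. Moitra and G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. *FOCS*, 2010.

[6] F. J. Narcowich and J. D. Ward. Norm estimates for the inverses of a general class of scattered-data radial-function interpolation matrices. *J. Approx. Theory*, 1992.

[7] H. Nguyen, D. Le, A. Rinaldo and N. Ho. On the geometry of separation in finite Gaussian mixtures. arXiv:2606.16179.

[8] M. Qiao, G. Guruganesh, A. S. Rawat, A. Dubey and M. Zaheer. A Fourier approach to mixture learning. arXiv:2210.02415.

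[9] O. Regev and A. Vijayaraghavan. On learning mixtures of well-separated Gaussians. arXiv:1710.11592.

## Appendix

### A.1 Preliminaries I

Write $F=\operatorname{diag}(\pi)H$, where $H_{kj}=\int f_kf_j/f$. Then $a_0\lambda_{\min}(H)\le\sigma_1(F)\le\lambda_{\min}(H)$. For $u=\sum c_jf_j$,
$$\|u\|_1^2\le\int u^2/f=c^\top Hc\le\|u\|_1\max_j|c_j|/a_0 .$$
This proves (1).

Next, let $h(Y_t,Y_{t+1})\in[0,1]$, and let $\bar h_t$ be this variable minus its stationary mean. By (1b), $|\mathbb E\bar h_{t'}\bar h_t|\le2G\psi^{t-t'-1}$ for $t\ge t'+2$. So from any initial distribution,
$$\mathbb E\Big(\frac1T\sum_{t<T}\bar h_t\Big)^2\le Cg/T.\tag{3}$$

### A.2 Preliminaries II

The proof of Theorem 1 has three steps. Lemma 1 limits cancellation among components of comparable scale. Lemma 2 shows that cancelling a component requires much narrower components in every window near it. A counting argument then shows that this requirement cannot be met for long.

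Fix a small absolute constant $s>0$, as required in A.4 and A.5. Then take $C_s$ sufficiently large, as required in A.3, and put
$$B=\lceil C_s/\delta\rceil,\qquad m=B^{200},\qquad k=2m .$$

**Geometry.** Encode the Gaussian with mean $\mu$ and standard deviation $\tau$ by $p=(\mu,r)$, where $r=\tau\sqrt m$. Call its density $f_p$. Let $\rho$ be the hyperbolic distance, given by
$$2\cosh\rho(p,p')=\frac{(\mu-\mu')^2+r^2+r'^2}{rr'} .$$
Affine changes of the output variable preserve $\rho$ and $L^1$ norms. We have
$$r\partial_\mu f_p=-\sqrt m\,\tau f_p',\qquad r\partial_rf_p=\tau^2f_p'',\qquad\|f_p^{(l)}\|_1\le\tau^{-l}\sqrt{l!}.\tag{4}$$
Hence $\mathrm{TV}(f_p,f_{p'})$ is at most $\sqrt m\,\rho(p,p')$, and also at most $|\mu-\mu'|/\tau+|\log(\tau/\tau')|$. A ball of radius $t\le1$ therefore contains at most
$$C(1+t\sqrt m/\delta)(1+t/\delta)\tag{5}$$
members of a $\delta$-separated family.

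**Blocks.** Take two $\delta$-separated families of at most $n$ members each, and let $E$ be a real linear combination of all their members. Pair a member of one family with a member of the other if their distance is at most $B^{-5}/\sqrt m$. Each member has at most one partner. This writes $E=\sum_jE_j$ as a sum of *blocks*
$$E_j=c_jf_{p_j}+\tilde c_jf_{\tilde p_j},\qquad\text{of size}\quad S_j=|c_j+\tilde c_j|+|\tilde c_j|\,\rho(p_j,\tilde p_j).$$
An unpaired member has $\tilde c_j=0$ and $\tilde p_j=p_j$. Coinciding partners are merged into one such member, and blocks of size zero are discarded.

Points of different blocks are at least $B^{-5}/\sqrt m$ apart. They are at least $\delta/(2\sqrt m)$ apart if either block is a pair. A ball of radius $R$ is covered by $Ce^R$ unit balls, so (5) gives, for every $p$,
$$\sum_je^{-3\rho(p,p_j)}\le Cm.\tag{6}$$
Write $E_j=(c_j+\tilde c_j)f_{p_j}+\tilde c_j(f_{\tilde p_j}-f_{p_j})$ and integrate (4) along the geodesic between the partners. For all $x\ge0$ this gives
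$$\|E_j^{(k)}\|_1\le S_j(Cm/r_j)^k,\qquad\int_{|y-\mu_j|\ge x}|E_j|\le C\sqrt m\,S_je^{-cmx^2/r_j^2}.\tag{7}$$

**A transform.** For complex $z$, define
$$K_z(y)=\frac{\sqrt m}{s\sqrt{2\pi}}e^{-m(z-y)^2/2s^2},\qquad\Phi_p(z)=m^{-k}\int K_zf_p^{(k)},\qquad T_j=c_j\Phi_{p_j}+\tilde c_j\Phi_{\tilde p_j}.$$
Thus $m^k\Phi_p$ is the $k$th derivative of the Gaussian density with mean $\mu$ and variance $V/m$, where $V=r^2+s^2$.

Put $z_0=\mathrm is$ and $\mathbb D=\{|z-z_0|\le s/2\}$. The Hermite polynomial $\mathrm{He}_k$ is monic with real zeros, so $|\mathrm{He}_k(\xi)|\ge|\operatorname{Im}\xi|^k$. It follows that
$$|\Phi_p(z_0)|\ge(cs^2)^m\qquad\text{if }r=1,\ |\mu|\le1.\tag{8}$$
Finally, let $D_j=(1+\mu_j^2+r_j^2)/r_j$. The *core* consists of the blocks with $D_j\le s^{-12}$. Their points $p_j$ lie in a fixed hyperbolic ball.

### A.3 Cancellation within the core

**Lemma 1.** *If block 1 is in the core, then*
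$$\sup_{\mathbb D}\Big|\sum_{j\in\mathrm{core}}T_j\Big|\ge e^{-m}S_1|\Phi_{p_1}(z_0)|.$$

*Proof.* In this proof constants may depend on $s$, and all blocks are in the core.

**Step 1: the logarithmic derivative determines the component.** Put $w_p=\Phi_p'/(m\Phi_p)$. Then $w_p(z)=V^{-1/2}\omega_m((z-\mu)/\sqrt V)$, where
$$\omega_m(\xi)=-\xi+\frac1m\sum_{l=1}^{2m}\frac1{\xi-x_l}$$
and the $x_l$ are rescaled Hermite zeros. On the upper half-plane the $\omega_m$ are locally uniformly bounded, and $\operatorname{Im}\omega_m\le-\operatorname{Im}\xi$. The Hermite equation gives
$$\omega_m^2+\xi\omega_m+2+(\omega_m'+1)/m=0.$$
By Montel's theorem, $\omega_m$ converges locally uniformly, with all derivatives, to the unique root of $\omega^2+\xi\omega+2=0$ in the lower half-plane.

The corresponding limit $w$ of $w_p(z)$ satisfies $\mu-Vw=z+2/w$. Since $w$ is not real, this expresses the real pair $(\mu,V)$ as a smooth function of $(w,z)$. So $p\mapsto w$ is bi-Lipschitz on compact sets. By $C^1$ convergence, for large $m$,
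$$c\rho(p,p')\le|w_p(z)-w_{p'}(z)|\le C\rho(p,p'),\qquad|w_p'(z)-w_{p'}'(z)|\le C\rho(p,p').\tag{9}$$
This holds for $z\in\mathbb D$ and $p,p'$ within distance 1 of the core ball. On the same set, $w_p$, $w_p'$ and $m^{-1}\nabla_p\log\Phi_p$ are bounded.

**Step 2: choosing a dominant block.** Write $T_j=\Phi_{p_j}h_j$, where $h_j=c_j+\tilde c_jR_j$ and $R_j=\Phi_{\tilde p_j}/\Phi_{p_j}$. Define
$$M_j=|\Phi_{p_j}|\,\big(|h_j|+|h_j'|/\sqrt m\big).$$
We have $h_j'=m\tilde c_j(w_{\tilde p_j}-w_{p_j})R_j$. By (9), $|h_j''|\le C\sqrt m|h_j'|$, so $\log(|h_j|+|h_j'|/\sqrt m)$ is $C\sqrt m$-Lipschitz.

Also $|\log R_j|\le Cm\rho(p_j,\tilde p_j)\le C\sqrt m$. Thus $h_j'$ controls $|\tilde c_j|\rho(p_j,\tilde p_j)$, and then $h_j$ controls $c_j+\tilde c_j=h_j-\tilde c_j(R_j-1)$. This gives
$$M_j\ge e^{-C\sqrt m}S_j|\Phi_{p_j}|.\tag{10}$$

Maximize $\log M_j(z)-Lm|z-z_0|^2$ over $j$ and $z\in\mathbb D$. Let the maximum occur at block $*$ and point $z_*$. Each $\log M_j$ is $Cm$-Lipschitz, so a large constant $L$ ensures $|z_*-z_0|\le s/4$. Moreover $M_*(z_*)\ge M_1(z_0)$.

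Set $z=z_*+u/\sqrt m$ for $|u|\le s\sqrt m/4$, and put
$$\zeta_j=\sqrt m\,(w_{p_j}-w_{p_*})(z_*),\qquad\eta_j=\sqrt m\,(w_{\tilde p_j}-w_{p_j})(z_*).$$
Taylor expansion and (9) give
$$t_j(u):=\frac{T_j(z)\Phi_{p_*}(z_*)}{M_*(z_*)\Phi_{p_*}(z)}=e^{\zeta_ju+q_j(u)}\Big(\alpha_j+\beta_j\frac{e^{\eta_j(u+\tilde q_j(u))}-1}{\eta_j}\Big).\tag{11}$$
Here $q_j,\tilde q_j$ are holomorphic, with $|q_j|\le C|\zeta_j||u|^2/\sqrt m$ and $|\tilde q_j|\le C|u|^2/\sqrt m$. For an unpaired block, $\beta_j=0$ and that term is absent. The amplitudes $N_j=|\alpha_j|+|\beta_j|$ equal $M_j(z_*)/M_*(z_*)$, so $N_*=1$.

Let $U(u)=\log|\Phi_{p_*}(z)|-Lm|z-z_0|^2$. Its second derivatives in $u$ are bounded. Maximality gives
$$\log N_j+\operatorname{Re}(\zeta_ju+q_j(u))+U(u)-U(0)\le C|u|.$$
The case $j=*$ shows that $|\nabla U(0)|\le C$. Since $|\zeta_j|\le C\sqrt m$, we obtain $\log N_j+\operatorname{Re}(\zeta_ju)\le C(1+|u|^2)$. Taking $u=c\bar\zeta_j$ yields
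$$N_j\le Ce^{-c|\zeta_j|^2}.$$

Call block $j$ *near* if $|\zeta_j|\le B^2$. By (5) and (9), the near blocks contain at most $CB^2/\delta\le B^3$ components. Also, at most $CB^2x^2$ blocks have $|\zeta_j|\le x$, for any $x\ge1$. Hence
$$\sum_{j\text{ not near}}|t_j(u)|\le e^{-cB^4}\qquad(|u|\le1).\tag{12}$$

**Step 3: annihilating the other near blocks.** The *frequencies* of block $j$ are $\zeta_j$ and, for a pair, $\zeta_j+\eta_j$. For a near block $l$, let $\Pi_l$ be the monic polynomial whose roots are the frequencies of the other near blocks. Put $P_l=|\Pi_l(\zeta_l)|$.

By (9), the segment $[\zeta_j,\zeta_j+\eta_j]$ is at distance at least $B^{-6}$ from the frequencies of other blocks. For a pair, this distance is at least $B^{-1}$, and the segment has length at most $CB^{-5}$. So $|\Pi_j|$ lies between $P_j/2$ and $2P_j$ on the segment, and $|\Pi_j'|\le2B^9P_j$ there. Also $P_j\ge B^{-6B^3}$.

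Let $\Pi$ be either $\Pi_l$ or $(\zeta-\zeta_l)\Pi_l$. Passing from $\Pi_j$ to $\Pi$ removes at most two factors, each of modulus at least $B^{-6}$ on segment $j$. It adds at most two factors of modulus at most 1, and at most one of modulus at most $3B^2$. The product rule gives
$$|\Pi^{(\nu)}|\le B^{15+10\nu}P_j\quad\text{on segment }j,\qquad\nu\ge0.\tag{13}$$

For a near block and $|u|\le2B^{10}$, formula (11) becomes
$$t_j(u)=\alpha_je^{\zeta_ju}\big(1+O(B^{-60})\big)+\beta_j\int_0^1e^{(\zeta_j+x\eta_j)u}\big(u+O(B^{-60})\big)\,dx,$$
with holomorphic error terms. Write $\langle\Pi,h\rangle=\Pi(\partial_u)h(0)$, so that $\langle\Pi,u^\nu e^{\zeta u}\rangle=\Pi^{(\nu)}(\zeta)$. Expand the errors in power series. Cauchy's estimates and (13) give
$$\langle\Pi,t_j\rangle=\alpha_j\Pi(\zeta_j)+\beta_j\int_0^1\Pi'(\zeta_j+x\eta_j)\,dx+O(B^{-45}N_jP_j).$$

The main term vanishes for $j\ne l$. For $j=l$, the two choices of $\Pi$ give main terms of modulus at least $(|\alpha_l|-2B^9|\beta_l|)P_l$ and $|\beta_l|P_l/2$. One of these is at least $B^{-11}N_lP_l$. Choose $l$ to maximize $N_lP_l$. The errors then sum to $O(B^{-42}N_lP_l)$, so
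$$\Big|\Big\langle\Pi,\sum_{\text{near}}t_j\Big\rangle\Big|\ge\tfrac12B^{-11}N_*P_*\ge B^{-12-6B^3}.$$

On the other hand, Cauchy's estimates give $|\langle\Pi,h\rangle|\le(2B^3)^{B^3}\sup_{|u|\le1}|h|$. Together with (12),
$$\sup_{|u|\le1}\Big|\sum_jt_j\Big|\ge e^{-CB^3\log B}.$$
Undoing (11) and using (10) costs a further factor $e^{-C\sqrt m}$. The product of these factors is at least $e^{-m}$. ∎

### A.4 Cancellation requires narrow components

Put $a=1/32$. Call a block *fine* if it is outside the core and has $|\mu_j|\le a$ and $r_j\le1$. A fine block satisfies $r_j\le3/D_j$.

**Lemma 2.** *Suppose $r_1=1$, $|\mu_1|\le1$, $S_1=1$, and $S_j\le e^{m\rho(p_1,p_j)}$ for all $j$. Then*
$$\|E\|_1+\sum_{j\ \mathrm{fine}}S_j\ge s^{5m}.$$

*Proof.* Constants here do not depend on $s$. The hypothesis and (6) give $S_j\le(CD_j)^m$ and $\sum_jD_j^{-3}\le Cm$.

Choose a smooth $\chi$ with values in $[0,1]$, equal to 1 on $[-a/4,a/4]$ and supported in $[-a/2,a/2]$, with $|\chi^{(l)}|\le(Ck)^l$ for $l\le k$. An indicator convolved with $k$ bumps of width $c/k$ has these properties. For $z\in\mathbb D$, let $\theta_z=m^{-k}(\chi K_z)^{(k)}$.

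We have $|K_z(y)|\le C^m/s$ when $|\operatorname{Im}y|\le s$. Cauchy's estimates and integration by parts give
$$\|\theta_z\|_\infty\le(C/s)^{2m+1},\qquad\int\theta_zE_j=m^{-k}\int\chi K_zE_j^{(k)}.$$
We estimate $\int\theta_zE_j$ by (7) in four cases.

1. *Core blocks.* Where $\chi\ne1$, we have $|K_z|\le e^{-cm/s^2}$. Since $1/r_j\le D_j\le s^{-12}$, the integral differs from $T_j(z)$ by at most $e^{-cm/s^2}(Cs^{-36})^m$.

2. *Fine blocks.* The integral has modulus at most $C\sqrt m\,\|\theta_z\|_\infty S_j$.

3. *Other blocks with $|\mu_j|>a$ and $|\mu_j|\ge r_jD_j^{1/8}$.* Use the tail bound with $x=|\mu_j|/2$. The modulus is at most $(C/s)^{2m+1}(CD_j)^me^{-cmD_j^{1/4}}\le D_j^{-m}$, because $D_j>s^{-12}$.

4. *All remaining blocks.* Either $|\mu_j|\le a$ and $r_j>1$, or $a<|\mu_j|<r_jD_j^{1/8}$. Both imply $r_j\ge cD_j^{3/4}$. The derivative bound shows that the modulus is at most $C^mD_j^{-m/2}/s$.

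For small $s$, the errors in case 1 and the terms in cases 3 and 4 sum to at most $2s^{5m}$. Thus
$$\Big|\sum_{\mathrm{core}}T_j(z)\Big|\le(C/s)^{2m+1}\Big(\|E\|_1+\sum_{\mathrm{fine}}S_j\Big)+2s^{5m}.$$
By Lemma 1 and (8), the left side is at least $(cs^2)^m$ for some $z\in\mathbb D$. The claim follows for small $s$. ∎

### A.5 Proof of Theorem 1: Polynomial conditioning on the line

We show that
$$\max_jS_j\le n^{Cm}\|E\|_1.\tag{14}$$

**A weight.** Assign to block $j$ the dyadic interval $I_j\ni\mu_j$ with $|I_j|\le r_j<2|I_j|$. For a dyadic interval $I$ with halves $I^\pm$, put
$$\#(I)=|\{j:I_j\subseteq I\}|,\qquad b(I)=\#(I)-\max\{\#(I^+),\#(I^-)\}.$$
Then $b(I_j)\ge1$, and only finitely many $b(I)$ are nonzero. For every integer $q\ge2$,
$$\sum_{I'\subseteq I}b(I')^q\le\#(I)^q.\tag{15}$$
This follows by induction from the inequality $x^q+y^q+(y+v)^q\le(x+y+v)^q$ for $x\ge y\ge0$ and $v\ge0$. Here $x,y$ are the counts of the halves, and $v$ counts the blocks assigned to $I$ itself.

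Let $p(I)=(\text{midpoint of }I,\ |I|)$, and define
$$W(p)=\sum_Ib(I)^qe^{-m\rho(p,p(I))}.$$
Then $\log W$ is $m$-Lipschitz, $W\le(2n)^q$ by (15), and $W(p_j)\ge e^{-Cm}b(I_j)^q$.

Label the blocks so that block 1 maximizes $S_j/W(p_j)$, and scale $E$ so that $S_1=1$. Then
$$S_j\le W(p_j)/W(p_1)\le\min\{e^{m\rho(p_1,p_j)},\ e^{Cm}(2n)^q\}.\tag{16}$$

**A window with few blocks.** Pass from $I_1$ to the half with the smaller count, and then do so again. The resulting interval $J$ has $\#(J)\le b(I_1)/2$. Change coordinates affinely so that $r_1=1$ and $J$ is centered at 0. Now $J\supset[-2a,2a]$, and Lemma 2 applies. For fine $j$, we split $W(p_j)$ into two parts.

First take the intervals $I\subseteq J$. By (6) and (15), their total contribution over all $j$ is at most
$$Cm\,\#(J)^q\le e^{Cm}2^{-q}W(p_1).$$

Every other $I$ is disjoint from $J$ or contains it. So $p(I)=(x,y)$ satisfies $(x-\mu_j)^2+y^2\ge c$. The distance formula then gives $\cosh\rho(p_j,p(I))\ge(c/r_j)\cosh\rho(p_1,p(I))$. These intervals contribute at most $(Cr_j)^mW(p_1)$ to $W(p_j)$.

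By (16), for small $s$ and $q$ a large constant multiple of $m$,
$$\sum_{\mathrm{fine}}S_j\le e^{Cm}2^{-q}+\sum_{D_j>s^{-12}}(C/D_j)^m\le\tfrac12s^{5m}.$$
Lemma 2 gives $\|E\|_1\ge s^{5m}/2$. With (16), this proves (14).

For (a), take the second family to be empty. For (b), take $E=f-\hat f$, giving the tilde to the member of each pair that comes from $f$. Choose $\kappa$ so that $n^\kappa\ge\sqrt m\,n^{Cm}$. A component $f_j$ without a partner would form a block of size $\pi_j>\epsilon$, contradicting (14). So the pairing is a bijection, and the bound follows from $\mathrm{TV}\le\sqrt m\,\rho$. ∎

### A.6 Proof of Theorem 2: Sample size

Let $0<\epsilon_0<1$ and $T\ge Cg/\epsilon_0^3$. Apply (3) and Chebyshev's inequality at $O(1/\epsilon_0)$ quantiles of $f$. With probability at least $0.95$, the empirical distribution is within Kolmogorov distance $\epsilon_0$ of $f$. Then $\hat f$ is within $3\epsilon_0$ of $f$.

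A linear combination of $N$ univariate Gaussian densities changes sign at most $2(N-1)$ times. This is proved in [3] for distinct variances, and the general case follows by perturbation. Hence $\|f-\hat f\|_1\le24n\epsilon_0$.

Put $\epsilon_1=24n^{\kappa+1}\epsilon_0$, and suppose $\epsilon_1\le a_0/2$. By Theorem 1,
$$|\pi_j-\hat\pi_j|\le\epsilon_1,\qquad\mathrm{TV}(f_j,\hat f_j)\le\epsilon_1/a_0,\qquad\sigma_1(\hat F)\ge\tfrac12a_0n^{-2\kappa-1}.$$

Condition on the first half of the data. The stationary mean of $\hat\eta$ is $F_0A\operatorname{diag}(\pi)F_0^\top$, where $(F_0)_{kj}=\int\hat q_kf_j$. By (3) and the bounds above, with probability at least $0.95$ the objective (2) at $A'=A$ is at most $Cn\epsilon_1/a_0$. Its value at $\hat A$ is no larger, so
$$\|\hat A-A\|_F\le\frac{Cn\epsilon_1/a_0}{\sigma_1(\hat F)^2\min_j\hat\pi_j}\le Cn^{4\kappa+3}a_0^{-4}\epsilon_1 .$$
It remains to take $\epsilon_0=c\,\epsilon a_0^4n^{-5\kappa-4}$. ∎

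### A.7 Proof of Theorem 3(a): The exponent on the line

Let $\varphi_v$ be the centered Gaussian density of variance $v$. Put $h=C\delta\le1$ and $\vartheta=e^{-1/h^2}$. Poisson summation gives
$$\Big|\varphi_3(x-y)-h\sum_{t\in h\mathbb Z}\varphi_1(x-t)\varphi_2(t-y)\Big|\le\vartheta\,\varphi_3(x-y).$$
Thus, for any finite signed measure $\nu$,
$$\varphi_4*\nu=\sum_{t\in h\mathbb Z}h\,(\varphi_2*\nu)(t)\,\varphi_2(\cdot-t)+\varphi_1*\nu',\qquad|\nu'|\le\vartheta\,\varphi_3*|\nu|.$$

Start from $\varphi_4$ and apply this identity $N$ times, halving all lengths each time. Round $j\ge0$ uses variance $2\cdot4^{-j}$ and means in $2^{-j}h\mathbb Z$. These Gaussians, together with $\varphi_4$, are $\delta$-separated. The final remainder has $L^1$ norm at most $\vartheta^N$.

The coefficient at $t$ in round $j$ has modulus at most $C\vartheta^j2^{-j}h\,e^{-t^2/8}$. Discarding the means with $|t|>C\sqrt N/h$ therefore costs at most $\vartheta^N$. At most $C2^N\sqrt N/h^2$ components remain, and they have $\lambda\le2\vartheta^N$. Take $N=\lfloor c\log n\rfloor$ and add distant components to reach $n$. Adding components cannot increase $\lambda$. ∎

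### A.8 Proof of Theorem 3(b): The plane

Long thin Gaussians of very different lengths are separated wherever they are placed. We use each length to produce an independent unbiased approximation of the same target, and then average.

Constants in this subsection may depend on $\delta$. Let $\gamma_v$ be the density of $\mathcal N(0,vI_2)$. We first work on a torus $\mathbb R^2/P\mathbb Z^2$, with all Gaussians periodized. Separation refers to the family of all their translates in the plane.

**Lemma 3.** *Let $Q\ge1$, $\ell\ge2$, $1\le v\le2$ and $P\ge C\ell$. For $p=(x,\theta)$, let $k_p$ be the Gaussian with mean $x$, variance $\ell^2$ in direction $\theta\in[0,\pi)$, and variance $1/(2Q)$ across it. For every $h\in L^2$ there is a random finite sum $X=\sum c_pk_p$ such that the Gaussians $\gamma_v*k_p$ are $\delta$-separated and*
$$\mathbb EX=\gamma_{1/Q}*h,\qquad\mathbb E\|X-\mathbb EX\|_2^2\le CQ\|h\|_2^2 .$$
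*The expected number of terms is at most $\pi P^2$, and $\mathbb E\sum|c_p|\le CP\ell Q\|h\|_2$.*

*Proof.* Let $\hat k_\theta$ be the Fourier transform of $k_{(0,\theta)}$. Then
$$Z(\xi):=\int_0^\pi\hat k_\theta(\xi)^2d\theta\ge e^{-|\xi|^2/2Q}\int_0^\pi e^{-\ell^2|\xi|^2\cos^2\theta}d\theta\ge\frac{c\,e^{-|\xi|^2/2Q}}{1+\ell|\xi|}.$$
Define a real function $u(x,\theta)$ by $\hat u(\xi,\theta)=e^{-|\xi|^2/2Q}\hat h(\xi)\hat k_\theta(\xi)/Z(\xi)$. With $dp=dx\,d\theta$, we have $\int u(p)k_p\,dp=\gamma_{1/Q}*h$. Parseval's identity and a direct computation give
$$\|u\|_2^2\le C\ell\sqrt Q\,\|h\|_2^2,\qquad\|k_p\|_2^2\le C\sqrt Q/\ell.\tag{17}$$
The product of these bounds does not depend on $\ell$.

Say that $p,p'$ *conflict* if some translates of $\gamma_v*k_p$ and $\gamma_v*k_{p'}$ are at TV distance less than $\delta$. Their projections on any line then have comparable variances, and means $O(1)$ standard deviations apart. So the displacement is $O(\ell)$ along $\theta$ and $O(1)$ across it, and $|\sin(\theta-\theta')|\le C/\ell$.

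The set $\mathcal B_p$ of points conflicting with $p$ therefore has measure $V_0\le C$. This measure does not depend on $p$, by Euclidean invariance and $P\ge C\ell$. The set of $p'$ for which $\mathcal B_p$ meets $\mathcal B_{p'}$ also has measure at most $C$.

Draw a Poisson process of unit intensity, and delete every point that conflicts with another. The remaining process has intensity $e^{-V_0}$. Its two-point density is at most 1, and equals $e^{-2V_0}$ unless $\mathcal B_p$ meets $\mathcal B_{p'}$.

Put $c_p=e^{V_0}u(p)$. Then $X$ has the required mean. By Cauchy–Schwarz its variance is at most $C\int u(p)^2\|k_p\|_2^2\,dp$, which (17) bounds by $CQ\|h\|_2^2$. The parameter space has measure $\pi P^2$, and $\mathbb E\sum|c_p|=\|u\|_1\le\sqrt\pi P\|u\|_2$. ∎

*Proof of Theorem 3(b).* We first replace $\delta$ by $(1+\delta)/2$, to leave room for a final perturbation. Choose a constant $K\ge2$ so large that two Gaussians are $\delta$-separated whenever their variances in some direction have ratio at least $K^2/2$. Such a direction exists if their largest covariance eigenvalues, or their smallest ones, have such a ratio. Let $Q$ be a large integer and $P=e^{CQ^2}$.

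**One step.** Suppose the current remainder is $\gamma_{v+1/Q}*h$. Let $\bar X$ be the average of $R=\lceil CQ\rceil$ independent sums from Lemma 3, whose lengths $\ell$ are distinct powers of $K$. By Markov's inequality, some outcome has $\|\gamma_{1/Q}*h-\bar X\|_2\le\|h\|_2/2$, while its number of terms and its coefficient mass are at most four times their means. Subtracting $\gamma_v*\bar X$ leaves a remainder $\gamma_v*h'$ with $\|h'\|_2\le\|h\|_2/2$.

**One round.** Perform $Q$ steps, taking a remainder $\gamma_2*h$ to $\gamma_1*h'$. Use each of the lengths $K,K^2,\dots,K^{QR}$ once. The Gaussians used are separated, and their smallest eigenvalues lie in $[1,2]$.

For the next round, write $\gamma_1*h'=\gamma_{2/K^2}*(\gamma_{1-2/K^2}*h')$ and repeat with all lengths divided by $K$. The inner convolution does not increase the $L^2$ norm. Different rounds are separated by their smallest eigenvalues.

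Start with $\gamma_{K^2}$ and perform $Q^2$ rounds. The final remainder $E$ is a periodic combination of separated Gaussians, in which $\gamma_{K^2}$ has coefficient 1. Its $L^2$ norm over a period is at most $C2^{-Q^3}$. The number of terms per period, their coefficient mass and their covariance eigenvalues are all at most $e^{CQ^2}$.

**Removing periodicity.** Multiply $E$ by $\omega(y)=e^{-|y|^2/2W^2}$, where $W=e^{C'Q^2}$ and $C'$ is large. Then $\|\omega E\|_1\le CW^22^{-Q^3}$, and each term remains a multiple of a Gaussian density.

For a term with mean $|\mu|\le WQ^2$, the ratio $\omega/\omega(\mu)$ tends to 1 in $L^1$ of that Gaussian, uniformly as $Q\to\infty$. So these densities move by $o(1)$ in total variation, and they keep the original separation $\delta$. Every other Gaussian $f'$ has $\int\omega f'\le e^{-|\mu|^2/4W^2}$. Discarding all of those terms costs at most $e^{CQ^2-cQ^4}$.

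At most $e^{CQ^2}$ components remain, and one has coefficient at least $1/2$. Hence $\lambda\le e^{-cQ^3}$. Take $Q=\lfloor c\sqrt{\log n}\rfloor$ and add distant components to reach $n$. For $d>2$, append independent standard Gaussian coordinates. ∎

### A.9 Proof of Theorem 4: A bound for all estimators

Take coefficients attaining $\lambda$. Their sum has modulus at most $\lambda$. Subtract this sum from one coefficient and normalize, to obtain a vector $c$ with
$$\sum_jc_j=0,\qquad\|c\|_1=1,\qquad\Big\|\sum_jc_jf_j\Big\|_1\le4\lambda .$$
Put $\pi_j=|c_j|/2+1/(2n)$ and $v_j=c_j/\pi_j\in[-2,2]$. Define
$$A_0=\pi\mathbf 1^\top,\qquad A_1=A_0+\tfrac14cv^\top .$$
Both matrices are stochastic with stationary distribution $\pi$. Since $1\le v^\top c\le2$, both satisfy (1b) with $G=1$ and $\psi=1/2$, and $\|A_1-A_0\|_F\ge1/4$.

Let $\mathbb P_t$ be the output law when the chain starts from $\pi$, uses $A_1$ for its first $t$ transitions, and uses $A_0$ afterwards. The density of $\mathbb P_t-\mathbb P_{t-1}$ is a product of three factors. The first depends on $y_0,\dots,y_{t-1}$ and has $L^1$ norm at most $1/2$. The second is $\sum_jc_jf_j(y_t)$. The third is a probability density in the remaining outputs.

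Hence $\mathrm{TV}(\mathbb P_t,\mathbb P_{t-1})\le\lambda$, and the output laws under $A_0$ and $A_1$ are within $T\lambda$ in total variation. The estimator distinguishes them with error probability at most $1/3$ under each, so $T\lambda\ge1/3$. ∎
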